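# Asynchrony begets Convergence, with an Application to Non-smooth Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchrony adds momentum to the expected iterates of stochastic gradient descent (SGD). We show that this momentum gives actual runs a guarantee that synchronous SGD cannot have. Consider $M$ workers with exponential work times, no algorithmic momentum, and steps proportional to the time between writes. On every Lipschitz objective that is bounded below, with no convexity or smoothness, this method finds Goldstein stationary points at a dimension-free rate. Its best achievable accuracy is $\Theta(M^{-1/8})$: we prove matching upper and lower bounds. Synchronous and round-robin execution stall at constant accuracy, whatever the number of workers and the step-size schedule. Finally, we determine which staleness distributions behave like momentum. With many workers and small steps, the error vanishes if and only if the distribution has a nonnegative cosine transform.

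## I. Introduction

Asynchronous SGD lets each worker apply its gradient as soon as it is ready [2]. Mitliagkas, Zhang, Hadjis and Ré [1] observed that, with $M$ workers and exponential work times, the expected iterates follow Polyak's recursion [3] with momentum $1-1/M$. Their goal was to account for the asynchronous training of neural networks, whose losses are neither convex nor smooth. An identity between expectations, however, does not say whether a run gains anything from this momentum. They also asked about the momentum produced by arbitrary staleness distributions.

Later theory mostly treats staleness as an error to be contained. There are sharp rates for smooth or convex objectives [4]–[8]. Glasgow and Wootters [9] showed that exponential work times can cost less than worst-case delays on strongly convex sums. Without smoothness or convexity, Kungurtsev et al. [10] proved asymptotic convergence, with no rate.

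The non-smooth, non-convex class is a natural test for implicit momentum. The standard target there is a $(\delta,\epsilon)$-Goldstein stationary point [11], [12], and $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients suffice in any dimension [13]. The known dimension-free methods store a running average of gradients and randomize their steps. The closest to ours is due to Zhang and Cutkosky [14]: it is momentum SGD with exponentially distributed step sizes. Randomization is necessary [15], [17]. Randomized smoothing lets SGD do without momentum, but its bound grows with the dimension [15], [16].

We show that a queue of asynchronous workers supplies both the average and the randomness. Our contributions are the following.

- We prove a dimension-free rate for asynchronous SGD on Lipschitz objectives. To our knowledge it is the first such rate for SGD without explicit momentum.
- We show that $\Theta(\epsilon^{-8})$ workers are necessary and sufficient for accuracy $\epsilon$. Reading the momentum $1-1/M$ literally would predict $\epsilon^{-2}$.
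- We show that synchronous and round-robin SGD have no such guarantee.
- We give a rate for arbitrary staleness distributions, and an exact criterion for convergence in the many-worker, small-step limit.

## II. Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ starting from $w_0=0$, using stochastic gradients $\nabla f(w;z)$. Throughout, $C$ denotes a universal constant.

**Assumption 1 (Objective).**

- (A1) $f$ is continuously differentiable and $f(w_0)-\inf f\le\Delta$.
- (A2) $\mathbb E_z\nabla f(w;z)=\nabla f(w)$ and $\mathbb E_z\|\nabla f(w;z)\|^2\le G^2$ for all $w$.

Nothing is assumed about $d$ or about how fast $\nabla f$ varies.

*1) Stationarity.* Define
$$\|\nabla f(w)\|_\delta=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f(v):\|v-w\|\le\delta\}\big).$$
The point $w$ is $(\delta,\epsilon)$-stationary if this is at most $\epsilon$.

Non-differentiable Lipschitz losses are covered by a standard device [13], [16]. Evaluate each gradient at a uniformly random point within distance $\theta$ of the point read. This is an oracle for a $C^1$ function whose $(\delta,\epsilon)$-stationary points are $(\delta+\theta,\epsilon)$-stationary for $f$. Our bounds do not degrade as $\theta\to0$.

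*2) Asynchrony.* Write number $t$ uses a gradient computed at an earlier iterate $w_{r_t}$, with $r_t\le t$:
$$w_{t+1}=w_t-\alpha_tg_t,\qquad g_t=\nabla f(w_{r_t};z_t).\tag{1}$$
We call $(r_t)_t$ the *schedule*, and we treat both models of [1].

In the **queuing model**, $M$ workers begin by reading $w_0$, and their work times are independent $\mathrm{Exp}(1)$ variables. The worker $i_t$ that performs write $t$ then reads $w_{t+1}$. By memorylessness, the $i_t$ are independent and uniform.

In the **independent model**, $r_t=t-\tau_t$. The $\tau_t$ are independent with distribution $Q=(q_l)_{l\ge0}$, and $w_r=w_0$ for $r<0$. Setting $q_l=0$ for $l<0$, we say that $Q$ has *spread* $m\ge1$ if $\sum_l|q_l-q_{l-1}|\le2/m$.

The geometric distribution with mean $M-1$ has spread $M$. In the queuing model we set $m=M$.

*3) Step sizes.* Unless stated otherwise, $\alpha_t=\alpha s_t$ for a constant $\alpha>0$.

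**Assumption 2 (Timing).**

- (A3) The $s_t$ are i.i.d. $\mathrm{Exp}(1)$ and the $z_t$ are i.i.d. These two sequences and the schedule (with the worker order, if any) are mutually independent.

In the queuing model, take $s_t$ to be $M$ times the time elapsed since the previous write. Then (A3) holds whenever work times are independent of the samples, and the server needs only a clock. Some variation in the steps is unavoidable. Against deterministic steps, the hard function of [15] returns the same gradient at every iterate, so the schedule has no effect.

## III. Asynchrony begets convergence

Let $\mathcal F_t$ be generated by writes $0,\dots,t-1$. The *implicit momentum* is the vector $p_t=\mathbb E[g_t\mid\mathcal F_t]$. In the independent model it equals $\sum_lq_l\nabla f(w_{t-l})$. In the queuing model it is the average of $\nabla f$ over the $M$ points that the workers hold.

The algorithm moves along $g_t$, which can be much longer than $p_t$. Without smoothness, the effect of $g_t-p_t$ on the objective does not become negligible when steps are small. Our first result shows that it does become negligible when staleness is spread out. All proofs are in the Appendix.

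**Theorem 3 (Descent along the implicit momentum).** *Under Assumptions 1 and 2, in either model, for every $\alpha>0$ and $T\ge m$,*
$$\frac1T\sum_{t<T}\mathbb E\langle\nabla f(w_{t+1}),p_t\rangle\le\frac{\Delta}{\alpha T}+\frac{35G^2}{m^{1/4}}.$$

The reason is a birthday effect. The last $\sqrt m$ or so writes were all computed before any of them was applied. They can be reordered without changing $w_{t+1}$, so the gradient there cannot tell which came last. It can correlate only with their average, which lies within about $Gm^{-1/4}$ of $p_t$.

### A. Queuing Model

With exponential work, $p_t$ is damped like Polyak's momentum, and Theorem 3 becomes a convergence rate.

**Theorem 4 (Convergence from asynchrony).** *Consider the queuing model under Assumptions 1 and 2. Let $\delta>0$, $0<\epsilon\le G$ and $M\ge C(G/\epsilon)^8$. Set*
$$H=\Big\lceil M\log\frac{20G}{\epsilon}\Big\rceil,\qquad\alpha=\frac{\delta}{H\epsilon},\qquad T\ge C\Big(\frac{H\Delta}{\delta\epsilon}+\frac{MG^2}{\epsilon^2}\Big).$$
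*Then an iterate chosen uniformly from $w_0,\dots,w_{T-1}$ is $(\delta,\epsilon)$-stationary with probability at least $2/3$.*

On average, $T$ writes take $T/M$ units of time. The wall-clock time needed is therefore $O\big(\frac{\Delta}{\delta\epsilon}\log\frac{20G}\epsilon+\frac{G^2}{\epsilon^2}\big)$.

## IV. The limits of implicit momentum

Explicit momentum $\mu$ reaches accuracy $\epsilon$ with $1-\mu$ of order $(\epsilon/G)^2$ [14]. Substituting $\mu=1-1/M$ suggests that $(G/\epsilon)^2$ workers should suffice. In fact the exponent in Theorem 4 cannot be improved.

**Theorem 5 (The exponent is sharp).** *Consider the queuing model under Assumption 2, with any $M\ge1$ and steps $\alpha_t=\gamma_ts_t$, where $(\gamma_t)$ is any fixed positive non-increasing sequence. Let $\delta\le\Delta/(4G)$. For every $T$ there is a $C^\infty$ objective satisfying Assumption 1, with exact gradients, such that with probability at least $4/5$,*
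$$\min_{t\le T}\|\nabla f(w_t)\|_\delta\ge\frac{G}{18\,M^{1/8}}.$$

The best accuracy that $M$ workers can guarantee is thus $\Theta(GM^{-1/8})$. The next result shows that neither parallelism nor delay is enough by itself.

**Theorem 6 (Regular schedules fail).** *Let any number $M\ge1$ of workers write in round-robin order. Let the $\alpha_t$ be positive random variables whose joint distribution does not depend on $f$, and let $\delta\le\Delta/(4G)$. For every $T$ there is a $C^\infty$ objective satisfying Assumption 1, with exact gradients, such that $\min_{t\le T}\|\nabla f(w_t)\|_\delta\ge G/18$ with probability at least $0.99$.*

Since the gradients are exact, the case $M=1$ covers synchronous SGD with any batch size. Removing the synchronization barrier therefore turns a method with no guarantee into one with a polynomial guarantee.

Both proofs hide a linear function behind small bumps, as in [15]. That construction needs to know the iterates in advance, whereas ours are random and have continuous distributions. We confine them to thin sets and prescribe the gradient there, in the spirit of Lusin-type theorems for gradients [18].

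## V. The importance of the staleness distribution

We turn to the question of [1] about arbitrary staleness. In the independent model, put
$$\bar\tau=1+\mathbb E\tau,\qquad\nu_Q=-\min_\omega\mathbb E\cos((\tau+1)\omega)\ge0.$$

**Theorem 7 (Convergence from arbitrary staleness).** *Under Assumptions 1 and 2, let $Q$ have spread $m$ and finite mean. For all $\alpha,\delta>0$ and all integers $H\ge1$ and $T\ge m$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|_\delta\le CG\big(\sqrt{\nu_Q}+m^{-1/8}\big)+C\sqrt{\frac{\Delta}{\alpha T}}+CG\Big(\sqrt{\frac{\bar\tau}T}+\frac{\bar\tau}H+\frac HT+\frac{\alpha GH}\delta\Big).$$

All terms but the first can be made small by choosing $H$, then $\alpha$, then $T$.

The cosine term reflects a real obstruction. Let $W\ge0$ have mean one and a density of bounded variation. We model $M$ workers with work time $W$ by $\tau=\lfloor MW\rfloor$, and we set $\alpha=\eta/M$ and $T=\lceil\mathcal TM\rceil$. Define
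$$\mathcal E(W)=\limsup_{\eta\to0}\ \limsup_{\mathcal T\to\infty}\ \limsup_{M\to\infty}\ \sup\ \frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|_\delta,$$
where the supremum is over all problems satisfying Assumption 1.

**Theorem 8 (Which staleness acts as momentum).** *Let $\delta\le\Delta/(4G)$ and $\nu=-\inf_\omega\mathbb E\cos(\omega W)\in[0,1]$. Then*
$$G\nu/6\le\mathcal E(W)\le CG\sqrt\nu.$$
*In particular, $\mathcal E(W)=0$ if and only if $\mathbb E\cos(\omega W)\ge0$ for all $\omega$.*

This is the positive-definiteness condition from the stability theory of Volterra equations [19]. By Pólya's criterion it holds for every convex decreasing density on $[0,\infty)$, including finite mixtures of exponentials and the heavy-tailed Lomax laws.

The condition fails whenever $W\ge c$ for some $c>0$. Indeed, $\mathbb E(1-W/c)_+=0$ is then the integral of $\mathbb E\cos(\omega W)$ against a Fejér kernel, so that function must take negative values.

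## VI. Discussion and Future Work

Implicit momentum is strong enough to make SGD converge where its synchronous version does not. It is much weaker than its nominal value $1-1/M$, and it depends on the shape of the staleness distribution.

These results do not recommend asynchrony over explicit momentum. With the fewest possible workers, Theorem 4 uses $\tilde O(\delta^{-1}\epsilon^{-9}+\epsilon^{-10})$ gradients, against $O(\delta^{-1}\epsilon^{-3})$ in [13]. Several questions remain open.

- **Number of steps.** We proved that the number of workers is optimal for this method, but not that the number of writes is.
- **Structured objectives.** The hard functions of Section IV depend on the horizon and have very high dimension. Networks of bounded size may need fewer workers.
- **Other queues.** Theorem 8 concerns independent staleness, and it leaves a gap between $\nu$ and $\sqrt\nu$ when $\nu>0$.

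## Appendix: Proofs

We write $x_t=\nabla f(w_t)$, so $\|x_t\|\le G$. If $\xi_1,\dots,\xi_n$ are martingale differences with $\mathbb E\|\xi_j\|^2\le v^2$, then
$$\Big(\mathbb E\max_k\|\xi_k+\dots+\xi_n\|^2\Big)^{1/2}\le3v\sqrt n.\tag{2}$$
This follows from Doob's inequality, since each such sum is the total minus an initial segment.

For the lower bounds, fix a smooth $\Psi:\mathbb R\to\mathbb R$ with $0\le\Psi'\le1$ that is the identity on $[-\Delta/2,\infty)$ and constant on $(-\infty,-\Delta]$. If $F$ is smooth and $G$-Lipschitz with $F(0)=0$, then $\Psi\circ F$ satisfies Assumption 1 with exact gradients.

### A. Proof of Theorem 3

Both models satisfy
$$\|p_j-p_{j-1}\|\le2G/m,\qquad\mathbb P(r_j=r)\le1/m\quad(r\ge1).\tag{3}$$
In the queue, each write changes one of the $M$ points held, and $r_j=r$ requires $i_j=i_{r-1}$. In the independent model, $p_j-p_{j-1}=\sum_l(q_l-q_{l-1})x_{j-l}$ and $\max_lq_l\le1/m$.

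*Step 1: exact descent.* For $h$ with a bounded continuous derivative and $s\sim\mathrm{Exp}(1)$, integration by parts gives $\mathbb E[h(s)-h(0)]=\mathbb Eh'(s)$. As in [14], we apply this to $h(s)=f(w_t-\alpha sg_t)$ and sum over $t$:
$$\sum_{t<T}\mathbb E\langle x_{t+1},g_t\rangle=\frac{f(w_0)-\mathbb Ef(w_T)}\alpha\le\frac\Delta\alpha.\tag{4}$$

*Step 2: reordering.* Let $K=\lceil\sqrt m\rceil$ and fix $t\ge K-1$. For a schedule $\mathbf r=(r_0,\dots,r_t)$ with $r_j\le j$, put
$$R=\max(0,r_0,\dots,r_t),\qquad N=\min(K,t+1-R),\qquad\bar g=\frac1N\sum_{k<N}g_{t-k}.$$
Let $Y_j(\mathbf r)$ be the expectation of $\langle x_{t+1},g_j\rangle$ when (1) is run with schedule $\mathbf r$. Then $|Y_j|\le G^2$.

Fix $k<K$, and let $\mathbf r'$ be $\mathbf r$ with entries $t-k$ and $t$ exchanged. On $\mathcal B_k=\{\mathbf r:N>k\}$ we have $t-k\ge R$. Hence $\mathbf r\mapsto\mathbf r'$ is an involution of $\mathcal B_k$ that preserves $N$.

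Exchange the pairs $(s,z)$ at those two positions as well, which preserves their joint law. The iterates $w_0,\dots,w_R$ do not change, and every gradient written up to time $t$ is evaluated at one of them. So $g_{t-k}$ and $g_t$ are exchanged and $w_{t+1}$ is unchanged. Thus $Y_{t-k}(\mathbf r)=Y_t(\mathbf r')$ on $\mathcal B_k$, and
$$\mathbb E\langle x_{t+1},\bar g-g_t\rangle=\sum_{k=1}^{K-1}\sum_{\mathbf r\in\mathcal B_k}\frac{\mathbb P(\mathbf r')-\mathbb P(\mathbf r)}{N}\,Y_t(\mathbf r).\tag{5}$$

In the queue, the workers $i_R,\dots,i_t$ are distinct, because a repetition would produce a read index above $R$. Exchanging $i_{t-k}$ and $i_t$ is therefore a bijection between the orders that produce $\mathbf r$ and those that produce $\mathbf r'$. So (5) vanishes.

In the independent model,
$$\sum_{\mathbf r\in\mathcal B_k}|\mathbb P(\mathbf r')-\mathbb P(\mathbf r)|\le\sum_{l,l'}|q_{l+k}q_{l'-k}-q_lq_{l'}|\le\frac{4k}m.$$
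Since $N>k$ on $\mathcal B_k$, the absolute value of (5) is at most $4G^2(K-1)/m\le4G^2/\sqrt m$.

*Step 3: averaging.* The $\xi_j=g_j-p_j$ are martingale differences with $\mathbb E\|\xi_j\|^2\le G^2$. By (3),
$$\|\bar g-p_t\|\le\frac1N\Big\|\sum_{k<N}\xi_{t-k}\Big\|+\frac G{\sqrt m}.$$

For an integer $n<K$, the event $N\le n$ requires $r_j=r$ for one of the $n(n+1)/2$ pairs with $t+1-n\le r\le j\le t$. By (3) and $K^2\ge m$, we get $\mathbb P(N\le n)\le n^2/m$ for all real $n\in[1,K]$.

Split according to $N\in(n/2,n]$, for those $n=K2^{-i}$ that are at least $1$. Cauchy–Schwarz and (2) give
$$\mathbb E\,\frac1N\Big\|\sum_{k<N}\xi_{t-k}\Big\|\le\sum_n\frac2n\cdot3G\sqrt n\cdot\frac n{\sqrt m}\le\frac{6G\sqrt{K/m}}{1-2^{-1/2}}\le\frac{29G}{m^{1/4}},$$
where we used $K\le2\sqrt m$.

Steps 2 and 3 show that $\mathbb E\langle x_{t+1},p_t-g_t\rangle\le34G^2m^{-1/4}$ for $t\ge K-1$. There are at most $\sqrt m\le Tm^{-1/4}$ earlier times, and each contributes at most $G^2$. Adding (4) proves the theorem. ∎

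### B. Proof of Theorem 4

We have $p_{t+1}=p_t+(x_{t+1}-x_{r_t})/M$ and $\mathbb E[x_{r_t}\mid\mathcal F_t]=p_t$. Hence
$$\mathbb E\|p_{t+1}\|^2\le\Big(1-\frac2M\Big)\mathbb E\|p_t\|^2+\frac2M\mathbb E\langle x_{t+1},p_t\rangle+\frac{4G^2}{M^2}.$$
Summing over $t<T$ and applying Theorem 3,
$$P:=\frac1T\sum_{t<T}\mathbb E\|p_t\|^2\le\frac\Delta{\alpha T}+\frac{MG^2}{2T}+\frac{37G^2}{M^{1/4}}\le\Big(\frac2C+\frac{37}{C^{1/4}}\Big)\epsilon^2.$$

Let $\varphi_t$ be the fraction of workers that, just before write $t$, hold an iterate of index less than $t-H$. Then $\mathbb E\varphi_t\le e^{-H/M}\le\epsilon/(20G)$.

Let $D_t=\max_{(t-H)_+\le j\le t}\|w_t-w_j\|$. If $D_t\le\delta$, replace the gradients of those workers by $x_t$ in the average $p_t$. The result is a convex combination of gradients within distance $\delta$ of $w_t$, so
$$\|\nabla f(w_t)\|_\delta\le\|p_t\|+2G\varphi_t.$$

The vectors $s_jg_j-p_j$ are martingale differences with second moment at most $2G^2$. By (2),
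$$\frac1T\sum_{t<T}\mathbb ED_t\le\alpha H\sqrt P+5\alpha G\sqrt H=\frac\delta\epsilon\Big(\sqrt P+\frac{5G}{\sqrt H}\Big).$$
Apply Markov's inequality to $D_t$ and to $\|p_t\|+2G\varphi_t$. A uniformly chosen iterate fails to be stationary with probability at most
$$\frac{2\sqrt P+5G/\sqrt H}{\epsilon}+\frac1{10}.$$
Since $H\ge M\ge C(G/\epsilon)^2$, this is at most $1/3$ for large $C$. ∎

### C. Prescribing gradients along a random run

Consider $M$ workers that read as in the queuing model. The order of the writes and the positive step sizes may have any joint distribution that does not depend on $f$. Each index $r\ge1$ then occurs at most once in the schedule.

Put $I_0=U_0=\emptyset$, and for $t\ge1$ put
$$I_t=\{r_j:j<t\},\qquad U_t=I_t\setminus I_{\max I_t}.$$
Thus $U_t$ indexes the written gradients on which no other written gradient depends.

**Lemma 9.** *Let $\delta\le\Delta/(4G)$. Let $a,y\in\mathbb R^5$ with $\|y\|=1$, and let $b_t=B(|I_t|,|U_t|)\in\mathbb R^5$ for a fixed function $B$. Suppose that for every possible schedule and all $t\le T$:*

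1. *$\|a\|,\|b_t\|\le G/8$ and $\langle a,y\rangle=\langle b_t,y\rangle=\epsilon$;*
2. *$\langle b_t-a,b_0\rangle=0$ if $t\ge1$;*
3. *$\sum_{r\in U_t}\langle b_t-a,b_r\rangle^2\le(G/4)^4$.*

*Then there is a $C^\infty$ objective satisfying Assumption 1, with exact gradients, such that*
$$\mathbb P\Big(\min_{t\le T}\|\nabla f(w_t)\|_\delta\ge\epsilon\Big)\ge\mathbb P\Big(\sum_{j<t}\alpha_j\langle a,b_{r_j}\rangle\le0\ \text{ for all }t\le T\Big)-0.01.$$

*Proof.* Let $\zeta=G/4$. Choose $D>0$ such that $\zeta\alpha_j\ge D$ for all $j<T$ with probability at least $0.995$, and discard the other outcomes. Let $\ell=\min(D/10,\Delta/(4G))$. A bar denotes projection onto $y^\perp$.

*Step 1: tags.* We construct finitely many *tags*. A tag $\kappa$ has:

- a parent set $A(\kappa)$ of earlier tags, whose size is called its *level*;
- a compact *cell* $C_\kappa\subset y^\perp$ of diameter at most $\ell$;
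- a new coordinate vector $e_\kappa$, orthogonal to $\mathbb R^5$ and to those of all other tags.

For a set $A$ of tags, define
$$S(A)=A\setminus\bigcup_{\kappa\in A}A(\kappa),\qquad b(A)=B(|A|,|S(A)|),$$
$$u_A=b(A)-a-\frac1\zeta\sum_{\kappa\in S(A)}\big\langle b(A)-a,\,b(A(\kappa))\big\rangle e_\kappa,\qquad h_\kappa=a+u_{A(\kappa)}+\zeta e_\kappa.$$
The vector $h_\kappa$ will be the gradient on $C_\kappa$.

At the same time we define an ideal run. It gives each time $t\le T$ a tag $\kappa_t$, and sets
$$A_t=\{\kappa_r:r\in I_t\},\qquad w_t=-\sum_{j<t}\alpha_jh_{\kappa_{r_j}}.$$
Time $0$ receives the root tag $o$, with $A(o)=\emptyset$ and $C_o=\{0\}$. Put $\Sigma_\emptyset=\{0\}$.

We proceed by induction on $n=1,\dots,T$. Suppose that in every remaining outcome, the times $r$ with $|I_r|<n$ have distinct tags, and that $A(\kappa_r)=A_r$ and $\bar w_r\in C_{\kappa_r}$ for these times. If $|I_t|=n$, every $r\in I_t$ satisfies $I_r\subset I_t\setminus\{r\}$. So $A_t$ and $w_t$ are defined, and $|A_t|=n$.

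For each of the finitely many sets $A$ that arise in this way, let $\Sigma_A$ be the closure of the set of corresponding points $\bar w_t$. The finite measure $\sum_t\mathbb P(\bar w_t\in\cdot\,,A_t=A)$, taken over the remaining outcomes, is inner regular. So finitely many disjoint nonempty compact subsets of $\Sigma_A$, each of diameter at most $\ell$, cover all but an arbitrarily small part of it. Make each of them the cell of a new tag with parent set $A$.

Let $\kappa_t$ be the tag with parent set $A_t$ whose cell contains $\bar w_t$. Discard the outcome if there is none. We choose the cells so that this stage discards probability at most $0.005/T$.

The tags remain distinct. Different values of $|I_t|$ give different levels. If $I_t=I_{t'}$ with $t<t'$, all writes in between have read index $0$. They move the $e_o$ coordinate by at least $D>\ell$, so the two cells differ.

This completes the induction, and we have discarded probability at most $0.01$. In the remaining outcomes, $S(A_t)=\{\kappa_r:r\in U_t\}$ and $b(A_t)=b_t$.

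*Step 2: geometry.* Let $A$ be a set that arises. Conditions 1 and 3 give $u_A\perp y$ and $\|u_A\|\le\sqrt2\,\zeta$. The set $A$ contains the parent sets of its members. Hence $e_\kappa\perp\Sigma_A$ for every $\kappa\notin A$.

First, *distinct sets $\Sigma_A$ and $\Sigma_{A'}$ are at distance at least $D$.* Take $\kappa$ of maximal level in $A\triangle A'$, say $\kappa\in A$. No $\kappa'\in A$ has $\kappa$ as a parent: such a $\kappa'$ would have higher level, so it would lie in $A'$ and force $\kappa\in A'$. The $e_\kappa$ coordinate is therefore at most $-D$ on $\Sigma_A$, and it is zero on $\Sigma_{A'}$.

Second, *$\langle u_A,\cdot\rangle$ varies by at most $2\zeta\ell$ on $\Sigma_A$.* This is trivial for $A=\emptyset$. Otherwise, we claim that
$$u_A\perp h_\kappa\qquad\text{for all }\kappa\in S(A)\cup\{o\}.\tag{6}$$
For $\kappa\in S(A)$, the vector $h_\kappa$ equals $b(A(\kappa))+\zeta e_\kappa$ plus coordinates indexed by $A(\kappa)$. That set is disjoint from $S(A)$, so the two terms of the inner product cancel. For $h_o=b_0+\zeta e_o$, condition 2 makes both terms zero.

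Now fix $\kappa^*\in A$ of maximal level. In any outcome with $A_t=A$, we have $\kappa^*=\kappa_r$ for some $r\in I_t$. The sets $A_j$ are nested, so $A_r=A\setminus S(A)$. Each write $j$ with $r\le j<t$ has $r_j=0$ or $r_j\notin I_r$, so its tag lies in $S(A)\cup\{o\}$. By (6), $\langle u_A,w_t\rangle=\langle u_A,w_r\rangle$. Since $\bar w_r\in C_{\kappa^*}$, the second property follows.

*Step 3: interpolation.* Let $\beta_A$ be a value of $\langle u_A,\cdot\rangle$ on $\Sigma_A$. Choose $0<\theta\le\ell$ so that distinct cells are at least $4\theta$ apart. On the $\theta$-neighborhood of $C_\kappa$ in $y^\perp$, with $A=A(\kappa)$, define
$$\psi(w)=\langle u_A+\zeta e_\kappa,w\rangle-\beta_A.$$
Then $|\psi|\le4\zeta\ell\le\Delta/4$. Moreover, $\psi$ is $3\zeta$-Lipschitz on the union of these neighborhoods:

- On one neighborhood, its slope is at most $2\zeta$.
- For two cells with the same parent set, $|\psi(w)-\psi(w')|\le\|u_A\|\|w-w'\|+2\zeta\theta$, and $\|w-w'\|\ge2\theta$.
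- For different parent sets, $|\psi(w)-\psi(w')|\le8\zeta\ell$, and $\|w-w'\|\ge D-2\theta\ge8\ell$.

By McShane's theorem, $\psi$ extends to all of $y^\perp$ with the same Lipschitz constant. Truncate the extension at $\pm\Delta/4$ and convolve it with a symmetric mollifier of radius $\theta/2$. This preserves its values and gradients on the cells.

The function $F(w)=\langle a,w\rangle+\psi(\bar w)$ is smooth and $G$-Lipschitz, with $F(0)=0$. It satisfies $\langle\nabla F,y\rangle=\epsilon$ everywhere, and $\nabla F(w)=h_\kappa$ whenever $\bar w\in C_\kappa$. Let $f=\Psi\circ F$.

Consider a remaining outcome in the event on the right-hand side of the lemma. The ideal run has $\langle a,w_t\rangle=-\sum_{j<t}\alpha_j\langle a,b_{r_j}\rangle\ge0$. So $F\ge-\Delta/2$, and hence $\nabla f=\nabla F$, within distance $\delta$ of each $w_t$. By induction on $t$, the true run on $f$ is the ideal run. Every gradient in these balls has component $\epsilon$ along $y$, which gives $\|\nabla f(w_t)\|_\delta\ge\epsilon$. ∎

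### D. Proof of Theorem 5

Let $\epsilon=GM^{-1/8}/18$ and $K=\lceil4\sqrt M\rceil\le5\sqrt M$. In $\mathbb R^3\subset\mathbb R^5$, take $y=(1,0,0)$ and
$$a=\epsilon(1,2,0),\qquad b=\epsilon(1,-1,\sqrt3),\qquad b_0=\epsilon(1,-1,-\sqrt3).$$
These three vectors have squared norm $5\epsilon^2$ and pairwise inner products $-\epsilon^2$.

For $t\ge1$, let $b_t=b$ if $|U_t|\le K$, and $b_t=a$ otherwise. Conditions 1 and 2 of Lemma 9 hold. The sum in condition 3 is at most $36K\epsilon^4\le(G/4)^4$.

We have $\langle a,b_{r_j}\rangle=\epsilon^2(6X_j-1)$, where $X_j$ is the indicator of $|U_{r_j}|>K$. Since $(\gamma_j)$ is non-increasing, summation by parts reduces the event in Lemma 9 to showing that
$$6\sum_{j<t}s_jX_j\le\sum_{j<t}s_j\qquad\text{for all }t\ge1.\tag{7}$$

Extend $(i_j,s_j)$ to a two-sided i.i.d. sequence, and let $j'$ be the last index before $j$ with $i_{j'}=i_j$. Let $\tilde X_j$ indicate that $i_{j'-K},\dots,i_{j'}$ are distinct.

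For $r\ge1$, we have $|U_r|\le r-\max I_r$, and the workers at positions $\max I_r,\dots,r-1$ are distinct. If $X_j=1$ then $r_j=j'+1\ge1$, so $X_j\le\tilde X_j$. The sequence $s_j\tilde X_j$ is stationary. Since $j'$ is found without looking at positions before it,
$$\mathbb E[s_j\tilde X_j]=\prod_{k=1}^K(1-k/M)_+\le e^{-K^2/(2M)}\le e^{-8}.$$

The maximal ergodic inequality states that the running averages of a nonnegative stationary sequence ever exceed $\lambda$ with probability at most its mean divided by $\lambda$. So $\sum_{j<t}s_jX_j\le t/180$ for all $t$, except with probability $180e^{-8}<0.07$.

Also, $\mathbb P(\sum_{j<t}s_j\le t/30)\le(t/30)^t/t!\le(e/30)^t$, and these bounds sum to less than $0.1$. Hence (7) holds with probability at least $0.83$, and Lemma 9 completes the proof. ∎

### E. Proof of Theorem 6

Here $r_t=(t-M+1)_+$, so $I_t=\{0,\dots,(t-M)_+\}$ for $t\ge1$. The block number $k(t)=\lceil t/M\rceil$ is therefore a function of $|I_t|$. Every $r\in U_t$ has either $r=0$ or $k(t)-k(r)\in\{1,2\}$.

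Let $a,b_0,c_0,c_1,c_2$ be orthogonal vectors of norm $G/8$, and let $y$ be their normalized sum. Put $b_t=c_{k(t)\bmod3}$ for $t\ge1$. Condition 1 of Lemma 9 holds with $\epsilon=G/(8\sqrt5)>G/18$. The inner products in conditions 2 and 3 vanish, and so do all the $\langle a,b_{r_j}\rangle$. The lemma gives the result. ∎

### F. Proof of Theorem 7

In this proof, set $x_t=0$ outside $0\le t\le T$, and let $\hat x$ be the Fourier transform of this sequence. Then $p_t=\sum_lq_lx_{t-l}+\mathbb P(\tau>t)x_0$. With $\Phi(\omega)=\mathbb E\cos((\tau+1)\omega)$, Parseval's identity gives
$$\frac1{2\pi}\int_{-\pi}^\pi\Phi\,\|\hat x\|^2=\sum_{t<T}\Big\langle x_{t+1},\sum_lq_lx_{t-l}\Big\rangle\le\sum_{t<T}\langle x_{t+1},p_t\rangle+G^2\bar\tau.$$

Let $\tilde x_t=H^{-1}\sum_{k<H}x_{t-k}$. The transfer function $\chi$ of this average satisfies $|\chi(\omega)|\le\min(1,\pi/(H|\omega|))$. For $|\omega|\le1/(2\bar\tau)$ we have $\Phi(\omega)\ge1-|\omega|\bar\tau\ge1/2$. Since $\Phi+\nu_Q\ge0$ everywhere,
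$$|\chi|^2\le2(\Phi+\nu_Q)+(2\pi\bar\tau/H)^2\qquad\text{on }[-\pi,\pi].$$
Integrating against $\|\hat x\|^2$ and applying Theorem 3,
$$\frac1T\sum_{t<T}\mathbb E\|\tilde x_t\|^2\le\frac{2\Delta}{\alpha T}+CG^2\Big(m^{-1/4}+\frac{\bar\tau}T+\nu_Q+\frac{\bar\tau^2}{H^2}\Big).$$

For $t\ge H$, the path from $w_{t-H+1}$ to $w_t$ has expected length at most $\alpha GH$. So $\|\nabla f(w_t)\|_\delta\le\|\tilde x_t\|$, except with probability $\alpha GH/\delta$. In the exceptional case, and for $t<H$, use $\|\nabla f(w_t)\|_\delta\le G$. Cauchy–Schwarz completes the proof. ∎

### G. Proof of Theorem 8

*Upper bound.* Let $V$ be the total variation on $\mathbb R$ of the density of $W$. Then $\sum_l|q_l-q_{l-1}|\le V/M$, so $Q$ has spread $2M/V$ for large $M$. Also $\bar\tau\le M+1$.

Since $|\tau+1-MW|\le1$, we have $\Phi(\omega)\ge-\nu-|\omega|$. Summation by parts gives $|\Phi(\omega)|\le\pi V/(2M|\omega|)$ on $[-\pi,\pi]$. Together these give $\nu_Q\le\nu+\sqrt{\pi V/(2M)}$.

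Apply Theorem 7 with $H=hM$ for a fixed integer $h$, and take the three limits. This yields $\mathcal E(W)\le CG(\sqrt\nu+1/h)$. Now let $h\to\infty$.

*Lower bound.* Suppose $\nu>0$. By the Riemann–Lebesgue lemma, some $\omega$ has $\mathbb E\cos(\omega W)=-\nu$. Fix $\eta\le\Delta/G^2$, and put $\epsilon=G\nu/6$ and $\rho=\epsilon\sqrt{2/\nu}$.

Let $\vartheta$ be a smooth function that is zero on $(-\infty,0]$ and the identity on $[1,\infty)$. For $\sigma\in\mathbb R$, define
$$c(\sigma)=\rho\big(\cos\omega\vartheta(\sigma),\ \sin\omega\vartheta(\sigma)\big),\qquad\tilde c(\sigma)=\mathbb E\,c(\sigma-W),$$
$$Z(\sigma)=-\eta\int_0^\sigma\tilde c,\qquad\phi(\sigma)=-\eta\int_0^\sigma\big(\epsilon^2+\langle c,\tilde c\rangle\big).$$
For $w=(w^1,w^2,v)\in\mathbb R\times\mathbb R\times\mathbb R^2$, write $\sigma=-w^2/(\eta\epsilon)$ and set
$$F(w)=\epsilon w^1+\phi(\sigma)+\Big\langle c(\sigma),\ \theta\tanh\frac{v-Z(\sigma)}\theta\Big\rangle,$$
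with $\tanh$ applied to each coordinate.

Differentiating gives $\|\nabla F\|\le2\epsilon+\rho+\rho^2/\epsilon+O(\theta)$, which is below $G$ for small $\theta>0$. The second derivatives of $F$ are bounded. So $f=\Psi\circ F$ satisfies Assumption 1, and $\nabla f$ is $L$-Lipschitz for some $L$ independent of $M$.

Consider the curve $w^*(\sigma)=(-\eta\epsilon\sigma,-\eta\epsilon\sigma,Z(\sigma))$ for $\sigma\ge0$. Along it,
$$\nabla F=(\epsilon,\epsilon,c(\sigma)),\qquad F=-\eta\int_0^\sigma\big(\nu\rho^2+\langle c,\tilde c\rangle\big).$$
At time $u$, the integrand has absolute value at most $2\rho^2\,\mathbb P(W>u-1)$. Hence $F\ge-4\eta\rho^2\ge-2\Delta/9$ on the curve. It follows that $\nabla f=\nabla F$, and in particular $\partial_1f=\epsilon$, within distance $\delta+\Delta/(36G)$ of the curve. The curve therefore solves
$$\dot w^*(\sigma)=-\eta\,\mathbb E\,\nabla f\big(w^*((\sigma-W)_+)\big).$$

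It remains to show that the run follows this curve. Let $E_t=\max_{j\le t}\|w_j-w^*(j/M)\|$. For $\sigma\in[j/M,(j+1)/M]$ we have $\|p_j+\dot w^*(\sigma)/\eta\|\le L(E_j+\eta G/M)$. Thus, for $t\le T$,
$$E_t\le\frac{\eta L}M\sum_{j<t}\Big(E_j+\frac{\eta G}M\Big)+\frac\eta M\max_{k\le T}\Big\|\sum_{j<k}(s_jg_j-p_j)\Big\|.$$
For fixed $\mathcal T$, Doob's inequality makes the last term $O(M^{-1/2})$ in $L^2$. Gronwall's inequality then gives $E_T\to0$ in probability as $M\to\infty$.

So, with probability tending to one, $\|\nabla f(w_t)\|_\delta\ge\epsilon$ for all $t\le T$. This holds for every $\mathcal T$ and every $\eta\le\Delta/G^2$, which proves $\mathcal E(W)\ge G\nu/6$. ∎
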